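\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cmin}{c_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Err}{\mathrm{Err}}

\title{Minimax Regret for Stochastic Shortest Path\\ with Adversarial Costs and Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
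\maketitle

\begin{abstract}
In the adversarial stochastic shortest path (SSP) problem, a learner must reach a goal state in each of $K$ episodes. The transition function is unknown, and an adversary picks new costs for every episode and reveals them at its end. The best known regret bound is $\tO(|S|\sqrt{|A|DT_\star K})$, where $S$ and $A$ are the state and action spaces, $D$ is the diameter and $T_\star$ is the expected time of the best policy in hindsight. We give an efficient algorithm whose regret is $\tO(\sqrt{DT_\star K}+D\sqrt{|S||A|K})$ with high probability, up to an additive term that is polylogarithmic in $K$. This matches the known lower bounds, and so determines the minimax regret for large $K$ up to logarithmic factors. It also rules out, for large $K$, the lower bound $\Omega(\sqrt{|S||A|DT_\star K})$ conjectured by Chen and Luo.
\end{abstract}

\section{Introduction}

Stochastic shortest path (SSP) models reinforcement learning tasks that end when a goal is reached, however long that takes. Rosenberg and Mansour \cite{RM21} introduced its adversarial version, in which the costs change arbitrarily between episodes. For unknown transitions and costs bounded below by $\cmin$ they proved a regret bound of $\tO(\frac{D|S|}{\cmin}\sqrt{|A|K})$, and they asked for the minimax rate.

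Two obstacles are known. Changing costs force regret $\Omega(\sqrt{DT_\star K})$ even when the transitions are known \cite{CLW21}. Unknown transitions force regret $\Omega(D\sqrt{|S||A|K})$ even when the costs are fixed \cite{CKMR20}. In the best upper bound, due to Chen and Luo \cite{CL21}, the two obstacles multiply: the time $T_\star$, which can be far larger than $D$, is multiplied by the size of the model. Chen and Luo conjectured that such a product is necessary, in the form of an $\Omega(\sqrt{|S||A|DT_\star K})$ lower bound.

We show that, for large $K$, the two obstacles only add up. Our bound (Theorem~\ref{thm:main}) holds with high probability against an adaptive adversary, allows zero costs, and uses the same prior knowledge as the main result of \cite{CL21}. The table compares leading terms, without logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Costs in $[0,1]$ & Costs in $[\cmin,1]$\\
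\midrule
Rosenberg and Mansour \cite{RM21} & $T_\star|S|\sqrt{|A|}K^{3/4}$ & $D|S|\sqrt{|A|K}/\cmin$\\
Chen and Luo \cite{CL21} & $|S|\sqrt{|A|DT_\star K}$ & $D|S|\sqrt{|A|K/\cmin}$\\
This paper & $\sqrt{DT_\star K}+D\sqrt{|S||A|K}$ & $D\sqrt{K/\cmin}+D\sqrt{|S||A|K}$\\
Lower bound (Section~\ref{sec:disc}) & $\sqrt{DT_\star K}+D\sqrt{|S||A|K}$ & $D\sqrt{K/\cmin}+D\sqrt{|S||A|K}$\\
\bottomrule
\end{tabular}
\end{center}

The algorithm runs online mirror descent (OMD) on occupancy measures and adds an estimate of its own model error to the loss. The price of this estimate is governed by the variance of the value function. Under adversarial costs this variance can be of order $DT_\star$ per episode, which would give exactly the conjectured rate. Our main contribution is a way to bring it down to $D^2$, and it has two parts. First, we estimate the model error against a \emph{moving average} of past value functions, and prove that this substitution is almost free. Second, in states where the average exceeds $2D$, the learner abandons its policy with a small probability and heads for the goal. These switches earn a profit, and the profit cancels the excess variance.

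\paragraph{Related work.}
Planning in SSP goes back to \cite{BT91}. Regret with stochastic costs was studied in \cite{TGVPL20,CKMR20}, and its minimax rate was found in \cite{CEMR21,TZDPVL21}. For adversarial costs, Chen, Luo and Wei \cite{CLW21} settled the case of known transitions. With unknown transitions, policy optimization gives $\tO(T_\star\sqrt{DK}+|S|\sqrt{|A|DT_\star K})$ \cite{CLR22}. If the cost functions are i.i.d.\ across episodes, $\tO(\sqrt{DT_\star K}+D|S|\sqrt{|A|K})$ is achievable \cite{CL21,CLR22}. Our leading term improves on this special case too.

In finite-horizon adversarial MDPs with unknown transitions, the bounds of \cite{RM19,JJLSY20} were a factor $\sqrt{|S|}$ from optimal. This factor was removed at a cost in the horizon in \cite{TCS25,SCM26}. Very recently Li and Tsuchiya \cite{LT26} and Zhang \cite{Z26} obtained the optimal rate against an oblivious adversary, even with bandit feedback. The idea of adding a temporal-difference estimate of the model error to the loss, and stabilizing it with an entropy plus a log-barrier, is due to these two papers. Centering the estimate at the lower confidence bounds, and controlling its bias by Hellinger distances, appears in \cite{Z26}. Other borrowed tools are credited where they are used.

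\section{Preliminaries}

An instance consists of finite sets $S$ and $A$, an initial state $s_0\in S$, a goal $g\notin S$, and an unknown transition function $P$ that maps $S\times A$ to distributions on $S\cup\{g\}$. Before episode $k$ the adversary picks $c_k:S\times A\to[0,1]$, possibly as a function of all earlier episodes. The learner starts at $s_0$ and plays pairs $(s^k_i,a^k_i)$, $i=1,\dots,I^k$, until it reaches $g$. Only then does it observe the function $c_k$.

\paragraph{Proper Policies.}
A stationary policy $\pi$ is proper if it reaches $g$ almost surely from every state. Let $T^\pi(s)$ be its expected time to the goal from $s$, and $J_k^\pi(s)$ its expected cost under $c_k$. We assume that a proper policy exists. Then one policy $\pi^f$ minimizes $T^\pi(s)$ for all $s$ \cite{BT91}, and $D=\max_sT^{\pi^f}(s)\ge1$ is the diameter.

\paragraph{Learning Formulation.}
The regret against a proper policy $\pi$ is
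\[
R_K(\pi)=\sum_{k=1}^K\sum_{i=1}^{I^k}c_k(s_i^k,a_i^k)-\sum_{k=1}^KJ_k^\pi(s_0),
\]
and it is infinite if some episode does not end. Let $\pi^\star$ be the best proper policy in hindsight, and put $R_K=R_K(\pi^\star)$, $T_\star=T^{\pi^\star}(s_0)$ and $T_{\max}=\max_sT^{\pi^\star}(s)$.

The learner is given $K$, a confidence level $\delta\in(0,1)$, the diameter $D$, and numbers $T$ and $\bar T$ with $D\le T\le\bar T$, where $\bar T$ is an integer. It competes with
\[
\Pi(T,\bar T)=\{\pi:\ T^\pi(s_0)\le T\text{ and }T^\pi(s)\le\bar T\text{ for all }s\in S\}.
\]
This class always contains $\pi^f$. It contains $\pi^\star$ when $T\ge T_\star$ and $\bar T\ge T_{\max}$, which is the knowledge assumed in \cite{CL21}.

\paragraph{Occupancy Measures.}
Let $q^{P',\pi}(s,a)$ be the expected number of plays of $(s,a)$ when $\pi$ is run from the initial state under the transition function $P'$. We write $q(s)=\sum_aq(s,a)$ and $P'v(s,a)=\sum_{s'}P'(s'\mid s,a)v(s')$. Functions of the state vanish at the terminal state. They are also viewed as functions of pairs, so that $\ip{q}{v}=\sum_sq(s)v(s)$. Products, ratios and inequalities of functions are entrywise, and $z_+=\max\{z,0\}$.

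\section{Reaching the Goal}
\label{sec:goal}

Each episode has a \emph{main phase} of at most $H$ steps, in which the learner tries to minimize cost. If the goal has not been reached by its end, a \emph{fallback} procedure finishes the episode. We use the parameters
\begin{gather*}
\ell=1+\lceil\log_2(K\bar T)\rceil,\qquad \tau=2\bar T\ell,\qquad H=2\tau\ell,\qquad X=S\times\{1,\dots,\ell\},\\
n=|X||A|,\qquad d=n(|X|+2),\qquad L=2\log\frac{8dKH}{\delta}.
\end{gather*}

\subsection{The Stacked MDP}

The main phase uses a variant of the stacked discounted approximation of \cite{CLR22}. The learner keeps a counter $j$, called the layer. It equals $1$ at the start of an episode and increases by one with probability $1/(2\bar T)$ after every step. The pair $(s,j)$ moves in $X$ until $s=g$ or $j=\ell+1$, and we then say that it is in the terminal state $\bot$. This defines a transition function $\mathring P$ from $X\times A$ to $X^+=X\cup\{\bot\}$, with initial state $(s_0,1)$. We add a surcharge in the last layer and define a potential:
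\[
\mathring c_k((s,j),a)=c_k(s,a)+\mathbb I\{j=\ell\},\qquad \phi(s,j)=2\bar T(\ell+1-j).
\]
Call a transition function $P'$ on $X$ \emph{admissible} if $P'\phi(s,a)\le\phi(s)-1$ for all $(s,a)\in X\times A$.

\begin{lemma}
\label{lem:stack}
(a) $\mathring P$ is admissible. Under any admissible transition function and any policy, the expected time from $s$ to $\bot$ is at most $\phi(s)\le\tau$, and the state $s_{H+1}$ reached after $H$ steps satisfies $\E[\phi(s_{H+1})]\le1/K$.

(b) If $\pi\in\Pi(T,\bar T)$ is played in every layer, then $\|q^{\mathring P,\pi}\|_1\le T$ and $\ip{q^{\mathring P,\pi}}{\mathring c_k}\le J_k^\pi(s_0)+1/K$.
\end{lemma}

\subsection{The Fallback Procedure}

Suppose that at time $t$ a pair has been played $N_t$ times, and that a given successor has empirical frequency $\bar P_t$ (zero if $N_t=0$). With $N_t^+=\max\{N_t,1\}$, our confidence bounds for this transition probability are
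\begin{equation}
\label{eq:conf}
P_t^-=\max_{t'\le t}\Bigl(\sqrt{\bar P_{t'}}-\omega_{t'}\Bigr)_+^2,\qquad
P_t^+=\Bigl(\sqrt{\bar P_t}+\omega_t\Bigr)^2,\qquad
\omega_t=\sqrt{\frac{L+2\log N_t^+}{N_t^+}}.
\end{equation}
The lower bounds never decrease, a fact that we use repeatedly.

As in \cite{CL21}, the fallback is an optimistic learner for unit costs in the style of \cite{CKMR20}. It works in the original MDP and keeps its own counts across calls. In its $t$-th step it computes the least nonnegative solution of
\[
\widetilde T_t(s)=1+\min_a\sum_{s'\in S}P_t^-(s'\mid s,a)\widetilde T_t(s')
\]
and plays a minimizing action (any action if the solution is not finite).

\begin{lemma}
\label{lem:fallback}
With probability at least $1-(4|S|^2|A|+2)e^{-L}$, the fallback takes at most $2DM+O(D^2|S|^2|A|L)$ steps in total, where $M\le K$ is the number of calls. The calls may start at arbitrary states.
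\end{lemma}

In effect, the learner may end an episode at any time for a price of $2D$. Both lemmas are proved in Appendix~\ref{app:goal}.

\section{Minimax Regret with Unknown Transition Function}
\label{sec:alg}

We now describe the main phase of our algorithm, Averaged SSP-O-REPS. Set
\[
m=n+\frac TD,\qquad \eta=\frac1D\sqrt{\frac mK},\qquad \theta=64\eta,\qquad \gamma=\frac1{dK}.
\]
If $128\eta H^3>1$, then $K$ is small and the algorithm uses only the fallback. Assume from now on that $128\eta H^3\le1$.

\subsection{Online Mirror Descent}

Let $N_k(s,a)$ count the main-phase plays of $(s,a)\in X\times A$ before episode $k$. Define $P_k^\pm$ from these samples by Eq.~\eqref{eq:conf}, with time measured in episodes. The confidence set $\cP_k$ consists of the admissible $P'$ with $P_k^-\le P'\le P_k^+$. The probability mass that the lower bounds leave unassigned is
\[
\epsilon_k(s,a)=1-\sum_{s'\in X^+}P_k^-(s'\mid s,a).
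\]
We optimize jointly over policies and transition functions, as in \cite{RM19}, but give the unassigned flow its own coordinates. The decision set $\Delta_k\subset\mathbb R^d$ consists of all $w=(x,y)$ such that, for some policy $\pi$ on $X$ and some $P'\in\cP_k$,
\[
x=q^{P',\pi},\qquad\|x\|_1\le T,\qquad y(s,a,s')=x(s,a)\,(P'-P_k^-)(s'\mid s,a).
\]
This is a polytope. Indeed $xP'=xP_k^-+y$, so the flow equations are linear in $(x,y)$, and so are the constraints on $P'(\cdot\mid s,a)$ once they are multiplied by $x(s,a)$. Note that $\sum_{s'}y(s,a,s')=x(s,a)\epsilon_k(s,a)$.

The regularizer, whose Bregman divergence we denote by $B_\psi$, is
\[
\psi(w)=\frac1{D\eta}\sum_{i=1}^d(w_i+\gamma)\log(w_i+\gamma)-\frac{16L}\eta\sum_{s,a}\log(x(s,a)+\gamma).
\]
For loss vectors $\zeta_k$ defined below, the iterates are
\begin{equation}
\label{eq:omd}
w_1=\argmin_{w\in\Delta_1}\psi(w),\qquad w_{k+1}=\argmin_{w\in\Delta_{k+1}}\ \ip{w}{\zeta_k}+B_\psi(w,w_k).
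\end{equation}
Write $w_k=(x_k,y_k)$, and let $\pi_k$ and $P_k\in\cP_k$ be a policy and a transition function that induce it. If a decision set is ever empty, the learner uses only the fallback from then on.

\subsection{Averaged Values and Randomized Switching}

Let $V_k:X\to[0,H]$ be the cost-to-go of $\pi_k$ under $P_k$ and $\mathring c_k$. The learner maintains a moving average $W_k$ of these functions and its excess $F_k$ over the price of the fallback:
\begin{equation}
\label{eq:avg}
W_1=0,\qquad W_{k+1}=W_k+H^{-2}(V_k-W_k),\qquad F_k=(W_k-2D)_+.
\end{equation}
In episode $k$ it follows $\pi_k$ until it reaches $\bot$ or has taken $H$ steps, with one exception. Before each action, at the current state $s$, it ends the main phase with probability $\theta F_k(s)/(1+\theta F_k(s))$. We call this event a \emph{switch}. It is a randomized relative of the switch at bad states in \cite{RM21}. Betting on a discounted average of past outcomes is also the idea behind the predictor of Kapralov and Panigrahy \cite{KP11}.

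It remains to define the loss. Let $(s_i,a_i,s_{i+1})$, $i=1,\dots,I$, be the main-phase transitions of episode $k$ in the stacked MDP. Define the temporal-difference errors and the upper occupancy bounds \cite{JJLSY20} by
\[
Z_k(s,a)=\sum_{i\le I:\,(s_i,a_i)=(s,a)}\bigl(W_k(s_{i+1})-P_k^-W_k(s,a)\bigr),\qquad
u_k(s,a)=\gamma+\max_{P'\in\cP_k}q^{P',\pi_k}(s,a).
\]
Let $\rho_0=0$ and $\rho_k=\max_{j\le k}1/u_j$. The loss on the $x$ and $y$ coordinates is
\begin{equation}
\label{eq:loss}
\zeta_k(s,a)=\mathring c_k(s,a)+z_k(s,a),\qquad \zeta_k(s,a,s')=-W_k(s'),\qquad
z_k=\frac{Z_k-\eta Z_k^2}{u_k}-\frac{2L}\eta(\rho_k-\rho_{k-1}).
\end{equation}
Here $Z_k/u_k$ estimates $(\mathring P-P_k^-)W_k$. The other terms of $z_k$ serve to obtain a high probability bound, and the last one plays the role of the increasing learning rates of \cite{LLWZ20}. The update requires one convex program and $O(|X|)$ linear programs, each with $O(d)$ variables and constraints. Pseudo-code is in Appendix~\ref{app:code}, and Appendix~\ref{app:analysis} proves the following.

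\begin{theorem}
\label{thm:main}
With probability at least $1-\delta$, Averaged SSP-O-REPS satisfies, simultaneously for all $\pi\in\Pi(T,\bar T)$,
\[
R_K(\pi)\le O\Bigl(L^2\sqrt{DTK}+L^2D\sqrt{nK}+L^2n|X|^2H^8\Bigr)
=\tO\Bigl(\sqrt{DTK}+D\sqrt{|S||A|K}+|S|^3|A|\bar T^8\Bigr).
\]
In particular, for $T=\max\{T_\star,D\}$, $\bar T=\lceil T_{\max}\rceil$ and $K\ge|S|^5|A|T_{\max}^{16}/D^2$,
\[
R_K\le\tO\Bigl(\sqrt{DT_\star K}+D\sqrt{|S||A|K}\Bigr).
\]
\end{theorem}

Under the assumptions of \cite[Theorem 3]{RM21}, nothing about $\pi^\star$ needs to be known.

\begin{corollary}
\label{cor:cmin}
Suppose that all costs are at least $\cmin>0$, and take $T=\bar T=\lceil D/\cmin\rceil$. With probability at least $1-\delta$,
\[
R_K\le\tO\Bigl(D\sqrt{K/\cmin}+D\sqrt{|S||A|K}+|S|^3|A|(D/\cmin)^8\Bigr).
\]
\end{corollary}

The analysis is organized around the quantity $\cG=\sum_k\ip{x_k}{F_k^2}$. We never bound it, and it may be linear in $K$. Instead we show that it enters the regret twice, with opposite signs.

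Up to second-order errors, the true cost of $\pi_k$ is $\ip{x_k}{\mathring c_k+(\mathring P-P_k)V_k}$. OMD controls the same expression with $W_k$ in place of $V_k$. The difference is a sum of increments of $W_k$ against the flow error $x_k(\mathring P-P_k)$. This error moves only when $y_k$ or $P_k^-$ moves, and $y_k$ has small mass. Summation by parts therefore shows that the difference is negligible.

The price that OMD pays for the estimates is of order $\eta\sum_k\|Z_k\|_2^2$. To bound it we split $W_k$ into $\min\{W_k,2D\}$ and $F_k$. The first part is nearly a bounded supermartingale along the trajectory, so it has variance $O(D^2)$ per episode. The second part has total variance $O(\cG)$. On the other hand, a switch at $s$ has probability about $\theta F_k(s)$ and saves $V_k(s)-2D$, which over time averages to about $F_k(s)$. The switches thus save order $\theta\cG$, and this pays for the second part.

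\paragraph{Unknown $T_{\max}$.}
The input $\bar T$ affects the leading term only through logarithms. Taking $\bar T=\lceil\max\{T,(D^2K/(|S|^5|A|))^{1/16}\}\rceil$ gives regret $\tO(\sqrt{DTK}+D\sqrt{|S||A|K}+|S|^3|A|T^8)$ against $\Pi(T,\bar T)$. This class contains $\pi^\star$ as soon as $T\ge T_\star$ and $K\ge|S|^5|A|T_{\max}^{16}/D^2$.

\section{Discussion}
\label{sec:disc}

\paragraph{Lower bound and future work.}
Both leading terms are necessary. For $|S|\ge2$, $|A|\ge16$, $D\ge2$ and $K\ge|S||A|$, every learner has expected regret $\Omega(D\sqrt{|S||A|K})$ on some instance with unit costs and diameter at most $D$ \cite{CKMR20}. In such an instance $T_{\max}\le D$. The bound $\Omega(\sqrt{DTK})$ is due to \cite{CLW21}. Appendix~\ref{app:example} gives a version of their construction with positive costs, which shows that Corollary~\ref{cor:cmin} is also tight in $\cmin$.

Three questions remain. First, our additive term is larger than that of \cite{CL21}, so their bound can be better for small $K$, and we do not determine the minimax regret in that range. Second, like \cite{CL21}, we need an upper bound on $T_\star$ or a lower bound on the costs. Third, we do not treat bandit feedback.

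\paragraph{SSP vs finite-horizon.}
Unrolling an SSP into $\tO(T_{\max})$ layers and applying \cite{LT26,Z26} gives a leading term of $\tO(T_{\max}^{3/2}\sqrt{|S||A|K})$. In a finite-horizon problem a single number bounds both the time and the values. In SSP the values of $\pi^\star$ are at most $D$ only on average over the episodes. Averaging and switching let the learner exploit this weaker property without knowing $\pi^\star$.

\paragraph{Adversarial vs stochastic costs in SSP.}
Both lower bounds use cost functions that are i.i.d.\ across episodes. Hence, for large $K$ and up to logarithmic factors, an adaptive adversary is no harder than an i.i.d.\ one.

\appendix

\section{An example with positive costs}
\label{app:example}

\begin{proposition}[after \cite{CLW21}]
Let $D\ge1$, $T\ge2D$ and $K\ge T/D$. There is an instance with diameter $D$, in which all policies have expected time at most $T$ and all costs are at least $\cmin=D/(2T)$, such that every learner has $\E[R_K]=\Omega(\sqrt{DTK})=\Omega(D\sqrt{K/\cmin})$.
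\end{proposition}

\begin{proof}
There is one state and there are two actions. Let $p=D/T$, and let $\xi_k$ be independent Bernoulli variables with mean $p$. The first action costs $1$ and reaches $g$ with probability $1/D$. The second costs $(p+\xi_k)/2$ and reaches $g$ with probability $1/T$.

For both actions the mean cost is $D$ times the probability of reaching $g$, and the trajectory of episode $k$ is independent of $\xi_k$. So a learner that finishes its episodes almost surely pays $DK$ in expectation. The two deterministic policies pay $DK$ and $DK+TY/2$, where $Y=\sum_k(\xi_k-p)$. Thus $\E[R_K]\ge\frac T4\E|Y|$. Finally, $\sigma^2=\E Y^2\ge pK/2\ge1/2$ and $\E Y^4\le3\sigma^4+\sigma^2\le5\sigma^4$, so H\"older's inequality gives $\E|Y|\ge\sigma/\sqrt5$.
\end{proof}

This example also shows the purpose of averaging. The value of the second action is of order $T$ in a fraction $D/T$ of the episodes. Its mean square is therefore of order $DT$, while the square of its mean is $D^2$.

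\section{Pseudo-code for Averaged SSP-O-REPS}
\label{app:code}

\begin{algorithm}[H]
\caption{\sc Averaged SSP-O-REPS}
\begin{algorithmic}
\STATE {\bfseries Input:} $S,A,K,\delta,D,T,\bar T$.
\STATE If $128\eta H^3>1$, play all episodes with the fallback and stop.
\STATE Set $W_1=0$ and $\rho_0=0$, and compute $w_1$ by Eq.~\eqref{eq:omd}.
\FOR{$k=1,\dots,K$}
\STATE Extract $\pi_k$ and $P_k$ from $w_k$, compute $u_k$ and $\rho_k$, and set $s_1=(s_0,1)$.
\FOR{$i=1,\dots,H$}
\STATE If $s_i=\bot$, break. Otherwise break with probability $\theta F_k(s_i)/(1+\theta F_k(s_i))$.
\STATE Play $a_i\sim\pi_k(\cdot\mid s_i)$, update the layer, and record $s_{i+1}\in X^+$.
\ENDFOR
\STATE If the goal has not been reached, run the fallback until it is.
\STATE Observe $c_k$. Compute $V_k$, then $W_{k+1}$ by Eq.~\eqref{eq:avg} and $\zeta_k$ by Eq.~\eqref{eq:loss}.
\STATE Compute $\Delta_{k+1}$. If it is empty, play the remaining episodes with the fallback and stop.
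\STATE Compute $w_{k+1}$ by Eq.~\eqref{eq:omd}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs for Section~\ref{sec:goal}}
\label{app:goal}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
(a) In each step the counter lowers $\phi$ by $2\bar T$ with probability $1/(2\bar T)$, and reaching $g$ can only lower it further. So $\mathring P$ is admissible. Under an admissible $P'$, the potential plus the number of steps taken is a nonnegative supermartingale, which bounds the expected time. Moreover $P'\phi\le(1-1/\tau)\phi$. Hence $\E[\phi(s_{H+1})]\le\tau e^{-2\ell}\le1/K$, because $\tau K\le\ell2^\ell\le e^{2\ell}$.

(b) The stacked run is an initial segment of a run of $\pi$ in the original MDP. This bounds its time and its cost without the surcharge. From any state, the counter increases before the run ends with probability at most $\bar T/(2\bar T)=1/2$. So the expected time spent in the last layer is at most $2^{-(\ell-1)}\bar T\le1/K$.
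\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fallback}]
By Lemma~\ref{lem:chernoff}, except with probability $4|S|^2|A|e^{-L}$ we have $P_t^-\le P\le P_t^+$ on $S\times A\times S$ at all times. Then $P-P_t^-\le4\omega_t\sqrt P$, so $\sum_{s'\in S}(P-P_t^-)(s'\mid s,a)\le4\sqrt{|S|}\,\omega_t(s,a)$. Value iteration from zero is monotone in the transition weights, so $\widetilde T_t\le\widetilde T_{t+1}\le T^{\pi^f}\le D$.

If the $i$-th step of the fallback is $(s_i,a_i,s_i')$, then
\[
1=\bigl[\widetilde T_i(s_i)-\widetilde T_i(s_i')\bigr]+\bigl[\widetilde T_i(s_i')-P\widetilde T_i(s_i,a_i)\bigr]+(P-P_i^-)\widetilde T_i(s_i,a_i).
\]
Sum over $i\le t$ and put $L_t=L+2\log t$. Within a call, the first terms telescope up to the increases of $\widetilde T_i$, so they total at most $DM+D|S|$. The second terms total at most $D\sqrt{2tL_t}$ for all $t$, except with probability $2e^{-L}$. This follows from Azuma's inequality, applied with $\min\{\widetilde T_i,D\}$ in place of $\widetilde T_i$, and a union bound over $t$. The third terms total at most
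\[
4D\sqrt{|S|L_t}\sum_{i\le t}N_i^+(s_i,a_i)^{-1/2}\le12D|S|\sqrt{|A|tL_t}.
\]
Thus every step count $t$ that is reached satisfies $t\le DM+15D|S|\sqrt{|A|tL_t}$. It follows that $t\le2DM$ or $t\le900D^2|S|^2|A|L_t$. In the second case $t=O(D^2|S|^2|A|L)$.
\end{proof}

\section{Analysis of Averaged SSP-O-REPS (proofs for Section~\ref{sec:alg})}
\label{app:analysis}

\subsection{Notations}

Until Appendix~\ref{app:final} we assume $128\eta H^3\le1$ and work in the stacked MDP. We write $P$, $c_k$ and $s_0$ for $\mathring P$, $\mathring c_k$ and $(s_0,1)$, so now $c_k\le2$. All $O(\cdot)$ terms hide absolute constants only.

Let $\E_k$ denote expectation given $c_k$ and everything before episode $k$. Let $q_k=q^{P,\pi_k}$, and let $\mu_k=\E_k[N_{k+1}-N_k]$ be the occupancy measure of the main phase as it is actually played. The \emph{charged cost} $C_k\le2H$ is the cost really paid in the main phase (without the surcharge), plus $2D$ if the fallback is called. Define
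\[
U=D\sqrt{mK},\qquad\Xi=n|X|HL^2,\qquad\Gamma=|X|H^7\Xi,\qquad\lambda=(DTK)^{-1/2}.
\]
We use the following relations freely:
\[
U=m/\eta=\eta D^2K\ge\sqrt{DTK},\qquad D^2\eta^2K=m\le\Xi,\qquad\lambda\le\eta,\qquad1\le D\le T\le H/4.
\]
The random quantities that we track are
\begin{gather*}
\cG=\sum_k\ip{x_k}{F_k^2},\qquad\cZ=\sum_k\|Z_k\|_2^2,\qquad\cM=\sum_kB_\psi(w_{k+1},w_k),\qquad\Err=\Gamma+\sqrt{\Gamma\cM},\\
\cY=\sum_k\ip{x_k+q_k}{\epsilon_k},\qquad\cE=\sum_k\bigl(\|x_k-q_k\|_1+\|q_k-\mu_k\|_1\bigr),\\
\cL_x=\sum_{k<K}\|x_{k+1}-x_k\|_1,\qquad\cL_y=\sum_{k<K}\|y_{k+1}-y_k\|_1.
\end{gather*}
Terms of size $O(\Err)$ will be harmless because, as in optimistic OMD \cite{RS13}, we keep a negative term $-\cM/2$ in the regret bound. Finally, let $h_k=\min\{2,\,8|X^+|L/N_k^+\}$.

\subsection{The good event}

The definitions give $\|Z_k\|_1\le H^2$, hence $\eta|Z_k|\le1/2$, and $x_k+\gamma\le u_k\le H$.

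\begin{lemma}
\label{lem:good}
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:fallback} holds, $P\in\cP_k$ and $\Delta_k\neq\emptyset$ for all $k\le K+1$, and
\begin{align}
\textstyle\sum_k\ip{\mu_k}{h_k}&\textstyle\le2\sum_k\ip{N_{k+1}-N_k}{h_k}+4HL,\label{eq:e1}\\
\textstyle\sum_k(Z_k-\eta Z_k^2-\E_kZ_k)/u_k&\le2L\rho_K/\eta&&\text{at every pair},\label{eq:e2}\\
\textstyle\sum_k(x_k/u_k)(\E_kZ_k-Z_k)&\textstyle\le\eta\sum_kZ_k^2+L/\eta&&\text{at every pair},\label{eq:e3}\\
\cZ&\textstyle\le2\sum_k\E_k\|Z_k\|_2^2+H^4L,\label{eq:e4}\\
\textstyle\sum_k(C_k-\E_kC_k)&\textstyle\le\lambda\sum_k\E_kC_k^2+L/\lambda.\label{eq:e5}
\end{align}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:stack}(a) and~\ref{lem:chernoff}, $P\in\cP_k$ for all $k$ except with probability $4de^{-L}$. In that case $\Delta_k$ contains the point induced by $P$ and $\pi^f$.

The inequalities follow from Lemma~\ref{lem:mart}, where we set $\xi_k=0$ if episode $k$ has no main phase. For \eqref{eq:e1} and \eqref{eq:e3} use part (a) with $\xi_k=-\ip{N_{k+1}-N_k}{h_k}/(4H)$ and $\xi_k=-\eta x_kZ_k/u_k$. For \eqref{eq:e4} and \eqref{eq:e5} use part (b) with $\xi_k=\|Z_k\|_2^2/H^4$ and $\xi_k=\lambda C_k$.

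For \eqref{eq:e2}, fix a pair and a number $\bar\rho=2^i/H$ with $0\le i\le\lceil\log_2(H/\gamma)\rceil$. There are at most $L$ such numbers. Let $t_k=\mathbb I\{\bar\rho u_k\ge1\}/(\bar\rho u_k)\le1$. Part (a) with $\xi_k=t_k\eta Z_k$, together with $t_k^2\le t_k$, gives $\sum_kt_k(Z_k-\eta Z_k^2-\E_kZ_k)\le L/\eta$. Since $1/H\le\rho_K\le1/\gamma$, one of the numbers $\bar\rho$ lies in $[\rho_K,2\rho_K]$. For it all the indicators equal $1$, and \eqref{eq:e2} follows.

The total failure probability is at most $(8d+nL+n+5)e^{-L}\le2dLe^{-L}\le\delta$.
\end{proof}

Lemmas~\ref{lem:hell}--\ref{lem:omd} are deterministic statements on this event. There we have $\mu_k\le q_k\le u_k$. Also, for $0\le v\le H$, both $(P-P_k^-)v$ and $(P_k-P_k^-)v$ lie in $[0,H\epsilon_k]$. In particular,
\begin{equation}
\label{eq:basic}
|(P-P_k)V_k|\le H\epsilon_k,\qquad e_k:=(P-P_k^-)W_k\in[0,H\epsilon_k],\qquad\E_kZ_k=\mu_ke_k.
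\end{equation}

\subsection{Properties of the learner's policies}

Since $N_k\le KH$, we have $\sqrt{P_k^+}-\sqrt{P_k^-}\le2\omega_k\le\sqrt{8L/N_k^+}$. Hence every $P'\in\cP_k\cup\{P_k^-\}$ satisfies
\begin{equation}
\label{eq:hell}
\sum_{s'\in X^+}\Bigl(\sqrt{P'(s'\mid s,a)}-\sqrt{P(s'\mid s,a)}\Bigr)^2\le h_k(s,a).
\end{equation}
Taking $P'=P_k^-$ and applying Cauchy--Schwarz gives $\epsilon_k^2\le4h_k$.

\begin{lemma}
\label{lem:hell}
Let $P'\in\cP_k$ and $q'=q^{P',\pi_k}$. Then
\[
\ip{|q'-q_k|}{\epsilon_k}\le3H^2\ip{q_k}{h_k},\qquad\|q'-q_k\|_1\le2\sqrt{H^3\ip{q_k}{h_k}}.
\]
\end{lemma}

\begin{proof}
Let $v(s)=\sqrt{q'(s)}-\sqrt{q_k(s)}$ and $\|v\|_\phi^2=\sum_s\phi(s)v(s)^2$. By the flow equations, $\sqrt{q'(s')}$ is the Euclidean norm of the vector with entries $\mathbb I\{s'=s_0\}$ and $\sqrt{q'(s,a)P'(s'\mid s,a)}$, $(s,a)\in X\times A$. The same holds for $q_k$ and $P$. The triangle inequality gives
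\[
v(s')^2\le\sum_{s,a}\Bigl(\sqrt{\pi_k(a\mid s)P'(s'\mid s,a)}\,v(s)+\sqrt{q_k(s,a)}\bigl(\sqrt{P'(s'\mid s,a)}-\sqrt{P(s'\mid s,a)}\bigr)\Bigr)^2.
\]
Multiply by $\phi(s')$ and sum over $s'\in X$. Minkowski's inequality, $P'\phi\le(1-1/\tau)\phi$ and \eqref{eq:hell} yield
\[
\|v\|_\phi\le\sqrt{1-1/\tau}\,\|v\|_\phi+\sqrt{\tau\ip{q_k}{h_k}}.
\]
So $\|v\|_\phi^2\le4\tau^3\ip{q_k}{h_k}$. As $\phi\ge\tau/\ell$ on $X$, we get $\|v\|_2^2\le H^2\ip{q_k}{h_k}$.

The function $\bar v=\sqrt{q'}-\sqrt{q_k}$ on pairs has $\|\bar v\|_2=\|v\|_2$. The first claim follows from
\[
|q'-q_k|\epsilon_k\le(\bar v^2+2|\bar v|\sqrt{q_k})\epsilon_k\le2\bar v^2+q_k\epsilon_k^2\le2\bar v^2+4q_kh_k.
\]
The second follows from $\|q'-q_k\|_1\le\|\bar v\|_2\|\sqrt{q'}+\sqrt{q_k}\|_2\le2\sqrt H\|\bar v\|_2$.
\end{proof}

\begin{lemma}
\label{lem:errors}
Each of the following quantities is $O(\Gamma)$:
\[
D\eta H^6\cY,\qquad\eta H^3\cE,\qquad H\sum_k\ip{u_k-\mu_k}{\epsilon_k},\qquad H\sum_k\ip{|x_k-\mu_k|}{\epsilon_k}.
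\]
\end{lemma}

\begin{proof}
Couple the main phase with an uninterrupted run of $\pi_k$. Given that run, a switch occurs with probability at most $\theta H^2\le1/2$. By Lemma~\ref{lem:stack}(a), the run has at most $1/K$ expected steps beyond the first $H$. So for every function $0\le f\le1$ on pairs,
\begin{equation}
\label{eq:mu}
0\le\ip{q_k-\mu_k}{f}\le\theta H^2\ip{q_k}{f}+1/K.
\end{equation}
In particular $\ip{q_k}{h_k}\le2\ip{\mu_k}{h_k}+4/K$.

Fix a pair. The episodes with $N_k<H$ contain at most $2H$ plays of it. In the other episodes $N_{k+1}\le2N_k$, so the ratios $(N_{k+1}-N_k)/N_k$ sum to at most $2\log(KH)\le L$. Together with \eqref{eq:e1} this gives
\[
\sum_k\ip{q_k}{h_k}=O\bigl(nH+n|X|L^2+HL\bigr)=O(\Xi).
\]
Cauchy--Schwarz, $\epsilon_k^2\le4h_k$, Lemma~\ref{lem:hell} with $P'=P_k$, and \eqref{eq:mu} now give
\[
\cY=O\bigl(\sqrt{KH\Xi}+H^2\Xi\bigr),\qquad\cE=O\bigl(\sqrt{KH^3\Xi}+\eta H^3K\bigr).
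\]
Since $D\eta\sqrt K\le\sqrt\Xi$ and $D\eta H^2\le1$, we obtain $D\eta\cY=O(H\Xi)$ and $\eta\cE=O(H^3\Xi)$. This proves the first two claims.

At each state, one transition function attains the maximum in $u_k(s,a)$ for all actions. Applying Lemma~\ref{lem:hell} once per state gives $\ip{u_k-q_k}{\epsilon_k}\le3|X|H^2\ip{q_k}{h_k}+1/K$. The same bound holds for $\ip{|x_k-q_k|}{\epsilon_k}$. By \eqref{eq:mu}, the last two quantities are therefore $O(|X|H^3\Xi+\eta H^3\cY)=O(\Gamma)$.
\end{proof}

\begin{lemma}
\label{lem:move}
$\eta H^4\cL_x+H^3\cL_y=O(\sqrt{\Gamma\cM})$.
\end{lemma}

\begin{proof}
For $a,b>0$ we have $a\log\frac ab-a+b\ge\frac{(a-b)^2}{2(a+b)}$. Apply this to the entropy part of $B_\psi$, and use Cauchy--Schwarz and $\gamma dK=1$:
\[
\cL_x^2\le4D\eta(KT+1)\cM,\qquad\cL_y^2\le4D\eta(\cY+1)\cM.
\]
Since $D\eta^2K\le\Xi$ and $\eta T\le H^{-2}$, the first bound gives $(\eta H^4\cL_x)^2\le8H^6\Xi\cM$. The second bound and Lemma~\ref{lem:errors} give $(H^3\cL_y)^2=O(\Gamma\cM)$.
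\end{proof}

\subsection{Properties of the averaged values}

We have $V_k-W_k=H^2(W_{k+1}-W_k)$, $W_1=0$ and $0\le W_k\le H$. So summation by parts shows, for any $v_1,\dots,v_K\in\mathbb R^X$, that
\begin{equation}
\label{eq:abel}
\sum_k\ip{v_k}{V_k-W_k}\le H^3\Bigl(\|v_K\|_1+\sum_{k<K}\|v_{k+1}-v_k\|_1\Bigr).
\end{equation}
The first consequence is that $W_k$ can replace $V_k$ in the model error.

\begin{lemma}
\label{lem:replace}
$\sum_k\ip{x_k}{(P-P_k)(V_k-W_k)}\le O(\Err)$.
\end{lemma}

\begin{proof}
The left side is $\sum_k\ip{r_k}{V_k-W_k}$, where
\[
r_k(s')=\sum_{s,a}\bigl[x_k(s,a)(P-P_k^-)(s'\mid s,a)-y_k(s,a,s')\bigr],\qquad\|r_k\|_1\le2T.
\]
Fix a pair. As $P_k^-\le P_{k+1}^-\le P$, the $\ell_1$ norm over $s'$ of $x_{k+1}(P-P_{k+1}^-)-x_k(P-P_k^-)$ is at most
\[
|x_{k+1}-x_k|\epsilon_{k+1}+x_k(\epsilon_k-\epsilon_{k+1})\le|x_{k+1}\epsilon_{k+1}-x_k\epsilon_k|+2T(\epsilon_k-\epsilon_{k+1}).
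\]
Recall that $x_k(s,a)\epsilon_k(s,a)=\sum_{s'}y_k(s,a,s')$, and that $\epsilon_k(s,a)$ is nonincreasing in $k$ with values in $[0,1]$. Summing over pairs and episodes gives $\sum_{k<K}\|r_{k+1}-r_k\|_1\le2\cL_y+2nT$. Now apply \eqref{eq:abel} and Lemma~\ref{lem:move}.
\end{proof}

Next, $W_k\le2D+F_k\le3D+F_k^2/D$, and $x_k(s_0)\ge1$. Using \eqref{eq:abel} with $v_k$ the indicator of $s_0$, and then with $v_k(s)=x_k(s)$, we get
\begin{align}
\textstyle\sum_kV_k(s_0)&\le3DK+\cG/D+H^3,\label{eq:v0}\\
\textstyle\max\bigl\{\sum_k\ip{x_k}{W_k},\ \sum_k\ip{x_k}{V_k}\bigr\}&\le3DTK+\cG+H^3(T+\cL_x).\label{eq:v1}
\end{align}
The following lemma measures the profit of the switches.

\begin{lemma}
\label{lem:gain}
$\theta\sum_k\ip{\mu_k}{F_k(V_k-2D)}\ge32\eta\cG-O(U+\Err)$.
\end{lemma}

\begin{proof}
Replacing $\mu_k$ by $x_k$ changes the left side by at most $\theta H^2\cE=O(\Gamma)$. Write $F_k(V_k-2D)=F_k^2+F_k(V_k-W_k)$. The function $t\mapsto\frac12(t-2D)_+^2$ has a $1$-Lipschitz derivative, so
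\[
\tfrac12(F_{k+1}^2-F_k^2)\le F_k(W_{k+1}-W_k)+\tfrac12(W_{k+1}-W_k)^2.
\]
Multiply by $H^2$ and use $(V_k-W_k)^2\le H(V_k+W_k)$:
\[
F_k(V_k-W_k)\ge\frac{H^2}2(F_{k+1}^2-F_k^2)-\frac{V_k+W_k}{2H}.
\]
Since $F_1=0$, summation by parts gives $\sum_k\ip{x_k}{F_{k+1}^2-F_k^2}\ge-H^2\cL_x$. Together with \eqref{eq:v1},
\[
\sum_k\ip{x_k}{F_k(V_k-2D)}\ge(1-1/H)\cG-3DK-H^4\cL_x-H^3.
\]
Multiply by $\theta=64\eta$ and apply Lemma~\ref{lem:move}.
\end{proof}

\subsection{Regret decomposition}

\begin{lemma}
\label{lem:decomp}
$\sum_kC_k\le\sum_k\ip{x_k}{c_k+(P-P_k)W_k}-28\eta\cG+O(LU+\Err)$.
\end{lemma}

\begin{proof}
Fix an episode, and let $I\le H$ be the length of its main phase. The event $i\le I$ is decided before $a_i$ is drawn. Given this event and the past, the Bellman equation for $V_k$ shows that
\begin{equation}
\label{eq:bellman}
c_k(s_i,a_i)\quad\text{and}\quad V_k(s_i)-V_k(s_{i+1})+(P-P_k)V_k(s_i,a_i)\quad\text{have the same mean.}
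\end{equation}

\emph{The mean of $C_k$.} The fallback can be called for three reasons.
\begin{enumerate}
\item The counter leaves the last layer. This has probability $1/(2\bar T)$ per step in that layer, so the surcharge covers the expected charge.
\item The main phase uses all $H$ steps without reaching $\bot$. As $\phi\ge2D$ on $X$, the expected charge is at most $1/K$ by Lemma~\ref{lem:stack}(a).
\item A switch occurs. At a state $s$ the odds of switching against playing are $\theta F_k(s)$, so the probability of a switch at $s$ is exactly $\theta F_k(s)\mu_k(s)$.
\end{enumerate}
Hence $\E_kC_k\le\ip{\mu_k}{c_k}+2D\theta\ip{\mu_k}{F_k}+1/K$. Summing \eqref{eq:bellman} over $i\le I$ gives
\[
\ip{\mu_k}{c_k}=V_k(s_0)-\E_kV_k(s_{I+1})+\ip{\mu_k}{(P-P_k)V_k}.
\]
Here $V_k(s_0)=\ip{x_k}{c_k}$, and $\E_kV_k(s_{I+1})\ge\theta\ip{\mu_k}{F_kV_k}$ by item 3. Using \eqref{eq:basic},
\[
\E_kC_k\le\ip{x_k}{c_k+(P-P_k)V_k}+H\ip{|x_k-\mu_k|}{\epsilon_k}-\theta\ip{\mu_k}{F_k(V_k-2D)}+1/K.
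\]
Lemmas~\ref{lem:errors}, \ref{lem:replace} and~\ref{lem:gain} now give
\begin{equation}
\label{eq:mean}
\sum_k\E_kC_k\le\sum_k\ip{x_k}{c_k+(P-P_k)W_k}-32\eta\cG+O(U+\Err).
\end{equation}

\emph{The deviation of $C_k$.} The cost really paid in step $i$ is at most $\min\{1,c_k(s_i,a_i)\}$. So the square of the main-phase cost is at most $2\sum_{i\le I}i\,c_k(s_i,a_i)$. Sum \eqref{eq:bellman} with weights $i\le H$, and use $\sum_{i\le I}i\,(V_k(s_i)-V_k(s_{i+1}))\le\sum_{i\le I}V_k(s_i)$. This gives
\[
\E_kC_k^2\le8D^2+4\ip{\mu_k}{V_k}+4H^2\ip{\mu_k}{\epsilon_k}.
\]
By \eqref{eq:v1}, $\lambda\le\eta$ and Lemmas~\ref{lem:errors} and~\ref{lem:move},
\[
\lambda\sum_k\E_kC_k^2\le20\lambda DTK+4\eta\bigl(\cG+H^3(T+\cL_x)+H\cE+H^2\cY\bigr)\le4\eta\cG+O(U+\Err).
\]
Combine this with \eqref{eq:e5} and \eqref{eq:mean}, noting that $L/\lambda\le LU$.
\end{proof}

\subsection{Bounding the variance}

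The next proof uses the law of total variance, in the spirit of \cite{AOM17}, but applies it only to a truncation of $W_k$.

\begin{lemma}
\label{lem:var}
$\eta\cZ\le8\eta\cG+O(U+\Err)$.
\end{lemma}

\begin{proof}
Write $\Var v=P(v^2)-(Pv)^2$. The variable $Z_k(s,a)$ is the sum of the martingale differences $W_k(s_{i+1})-PW_k(s,a)$ over the plays of $(s,a)$, plus $e_k(s,a)$ for each play. There are at most $H$ plays, and $\mu_k\le q_k$. So by \eqref{eq:basic}, with $f_k=\min\{W_k,2D\}=W_k-F_k$,
\begin{equation}
\label{eq:z}
\E_k\|Z_k\|_2^2\le2\ip{q_k}{\Var W_k}+2H^3\ip{q_k}{\epsilon_k}\le4\ip{q_k}{\Var F_k}+4\ip{q_k}{\Var f_k}+2H^3\ip{q_k}{\epsilon_k}.
\end{equation}
The flow equations say that $\ip{q_k}{v-Pv}=v(s_0)$ for every function $v$ on $X$. Therefore
\begin{equation}
\label{eq:zF}
\sum_k\ip{q_k}{\Var F_k}\le\sum_k\ip{q_k}{P(F_k^2)}\le\sum_k\ip{q_k}{F_k^2}\le\cG+H^2\cE.
\end{equation}

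For the truncated part, let $Q_kv(s)=\sum_a\pi_k(a\mid s)Pv(s,a)$. Jensen's inequality, the flow equations and $0\le f_k\le2D$ give
\[
\ip{q_k}{\Var f_k}\le\ip{q_k}{f_k^2-(Q_kf_k)^2}\le4D\ip{q_k}{(f_k-Q_kf_k)_+}=4Df_k(s_0)+4D\ip{q_k}{(Q_kf_k-f_k)_+}.
\]
Since $Q_kf_k\le\min\{Q_kW_k,2D\}$, we have $(Q_kf_k-f_k)_+\le(Q_kW_k-W_k)_+$. Hence
\begin{equation}
\label{eq:zf}
\ip{q_k}{\Var f_k}\le8D^2+4D\,\kappa(q_k,W_k),\qquad\kappa(x,v):=\sum_s\Bigl(\sum_ax(s,a)\bigl(Pv(s,a)-v(s)\bigr)\Bigr)_+.
\end{equation}
The function $\kappa$ is convex in $v$. For $0\le v\le H$ it is $H$-Lipschitz in $x$ with respect to the $\ell_1$ norm. Costs are nonnegative, so the Bellman equation for $V_k$ and \eqref{eq:basic} give $\kappa(x_k,V_k)\le H\ip{x_k}{\epsilon_k}$. Thus $\kappa_k=\kappa(x_k,W_k)$ satisfies $\kappa_1=0$ and
\[
\kappa_{k+1}\le H\|x_{k+1}-x_k\|_1+(1-H^{-2})\kappa_k+H^{-1}\ip{x_k}{\epsilon_k}.
\]
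Summing over $k<K$ and rearranging gives $\sum_k\kappa_k\le H^3\cL_x+H\cY$. So $\sum_k\kappa(q_k,W_k)\le H^3\cL_x+H\cY+H\cE$. Substituting into \eqref{eq:zf}, and then using \eqref{eq:z} and \eqref{eq:zF},
\[
\sum_k\E_k\|Z_k\|_2^2\le4\cG+32D^2K+O\bigl(H^4\cL_x+H^3\cY+H^2\cE\bigr).
\]
The claim follows from \eqref{eq:e4} and Lemmas~\ref{lem:errors} and~\ref{lem:move}.
\end{proof}

\subsection{OMD analysis}

\begin{lemma}
\label{lem:omd}
For every $\pi\in\Pi(T,\bar T)$, with $x^\star=q^{P,\pi}$,
\[
\sum_k\ip{x_k}{c_k+(P-P_k)W_k}\le\sum_k\ip{x^\star}{c_k}+3\eta\cZ+4\eta\cG-\cM/2+O(L^2U+\Gamma).
\]
\end{lemma}

\begin{proof}
Let $y_k^\star=x^\star(P-P_k^-)$. Then $w_k^\star=(x^\star,y_k^\star)\in\Delta_k$ by Lemma~\ref{lem:stack}(b). The differences $w_k^\star-w_{k+1}^\star$ are nonnegative, are supported on the $y$ coordinates, and have total mass at most $T$ over all $k$. The optimality condition of \eqref{eq:omd} gives
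\[
\ip{w_{k+1}-w_{k+1}^\star}{\zeta_k}\le B_\psi(w_{k+1}^\star,w_k)-B_\psi(w_{k+1}^\star,w_{k+1})-B_\psi(w_{k+1},w_k).
\]
Also $\sum_k\ip{w_{k+1}^\star-w_k^\star}{\zeta_k}\le HT$. Therefore
\begin{equation}
\label{eq:split}
\sum_k\ip{w_k-w_k^\star}{\zeta_k}\le\mathrm{Pen}+\mathrm{Stab}-\cM/2+HT,
\end{equation}
where
\[
\mathrm{Pen}=\sum_k\bigl[B_\psi(w_{k+1}^\star,w_k)-B_\psi(w_{k+1}^\star,w_{k+1})\bigr],\qquad
\mathrm{Stab}=\sum_k\bigl[\ip{w_k-w_{k+1}}{\zeta_k}-\tfrac12B_\psi(w_{k+1},w_k)\bigr].
\]

\emph{Penalty.} The choice of $w_1$ gives $B_\psi(w_1^\star,w_1)\le\psi(w_1^\star)-\psi(w_1)$. So
\begin{align*}
\mathrm{Pen}&\le B_\psi(w_1^\star,w_1)+\sum_k\bigl[B_\psi(w_{k+1}^\star,w_k)-B_\psi(w_k^\star,w_k)\bigr]\\
&\le\psi(w_{K+1}^\star)-\psi(w_1)+\sum_k\ip{\nabla\psi(w_k)}{w_k^\star-w_{k+1}^\star}.
\end{align*}
Every point $w$ of a decision set has $\sum_i(w_i+\gamma)\le2T+1$ and $|\log(w_i+\gamma)|\le L$. In particular, the $y$ coordinates of $\nabla\psi(w_k)$ are at most $(1+L)/(D\eta)$. Thus $\mathrm{Pen}=O\bigl(TL/(D\eta)+nL^2/\eta\bigr)=O(L^2U)$.

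\emph{Stability.} For $a,b,\nu>0$, maximizing over $a$ shows that
\begin{align}
(b-a)t-\tfrac1\nu\bigl(a\log\tfrac ab-a+b\bigr)&\le\tfrac b\nu\bigl(e^{-\nu t}-1+\nu t\bigr)\le\nu bt^2&&\text{if }\nu t\ge-1,\label{eq:ent}\\
(b-a)t-\tfrac1\nu\bigl(\tfrac ab-1-\log\tfrac ab\bigr)&\le\tfrac1\nu\bigl(\nu bt-\log(1+\nu bt)\bigr)\le\nu b^2t^2&&\text{if }\nu bt\ge-\tfrac12.\label{eq:bar}
\end{align}
We apply these with $b$ and $a$ equal to a coordinate of $w_k+\gamma$ and of $w_{k+1}+\gamma$, respectively.

Match the losses $c_k$ and $-W_k$ with half of the entropy divergence. This is \eqref{eq:ent} with $\nu=2D\eta\le1/H$. Since $c_k^2\le2c_k$ and $\|y_k\|_1=\ip{x_k}{\epsilon_k}$, episode $k$ contributes at most
\[
4D\eta V_k(s_0)+2D\eta H^2\bigl(\ip{x_k}{\epsilon_k}+1/K\bigr).
\]
By \eqref{eq:v0} and Lemma~\ref{lem:errors}, the sum over $k$ is at most $4\eta\cG+O(U+\Gamma)$.

Match the loss $z_k$ with half of the log-barrier divergence. This is \eqref{eq:bar} with $\nu=\eta/(8L)$. Let $\sigma_k=1-\rho_{k-1}/\rho_k\in[0,1]$. At every pair,
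\begin{equation}
\label{eq:sigma}
u_k(\rho_k-\rho_{k-1})=\sigma_k,\qquad\sum_k\sigma_k\le1+\log(H/\gamma)\le L.
\end{equation}
Hence $(x_k+\gamma)|z_k|\le\frac32|Z_k|+2L\sigma_k/\eta\le1/(2\nu)$. So \eqref{eq:bar} applies, and each pair contributes at most $\eta Z_k^2+L\sigma_k/\eta$ in episode $k$. Altogether,
\[
\mathrm{Stab}\le\eta\cZ+4\eta\cG+O(L^2U+\Gamma).
\]

\emph{The comparator's loss.} By \eqref{eq:e2}, \eqref{eq:basic} and $\mu_k\le u_k$, at every pair $\sum_kz_k\le\sum_k\mu_ke_k/u_k\le\sum_ke_k$. Thus
\[
\sum_k\ip{w_k^\star}{\zeta_k}=\sum_k\ip{x^\star}{c_k+z_k-e_k}\le\sum_k\ip{x^\star}{c_k}.
\]

\emph{The learner's loss.} Since $y_k=x_k(P_k-P_k^-)$,
\[
\ip{x_k}{c_k+(P-P_k)W_k}=\ip{w_k}{\zeta_k}+\ip{x_k}{e_k-z_k}.
\]
At every pair,
\[
x_k(e_k-z_k)=\frac{x_k}{u_k}\Bigl[(u_k-\mu_k)e_k+(\E_kZ_k-Z_k)+\eta Z_k^2+\frac{2L\sigma_k}\eta\Bigr].
\]
Now $x_k\le u_k$, Eqs.~\eqref{eq:e3}, \eqref{eq:basic} and \eqref{eq:sigma}, and Lemma~\ref{lem:errors} give
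\[
\sum_k\ip{x_k}{e_k-z_k}\le H\sum_k\ip{u_k-\mu_k}{\epsilon_k}+2\eta\cZ+\frac{3nL^2}\eta\le2\eta\cZ+O(L^2U+\Gamma).
\]
Combining the four estimates with \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $128\eta H^3>1$, then $D^2K<2^{14}mH^6$. By Lemma~\ref{lem:fallback}, the total cost is at most $2DK+O(D^2|S|^2|A|L)=O(\Gamma)$ with probability at least $1-\delta$.

Otherwise, work on the event of Lemma~\ref{lem:good}, which does not depend on the comparator. By Lemma~\ref{lem:fallback} all episodes end, and the learner's total cost is at most $\sum_kC_k+O(\Gamma)$. For any $\pi\in\Pi(T,\bar T)$, Lemmas~\ref{lem:decomp}, \ref{lem:omd} and~\ref{lem:stack}(b) give
\[
R_K(\pi)\le3\eta\cZ-24\eta\cG-\cM/2+O(L^2U+\Err).
\]
By Lemma~\ref{lem:var}, $3\eta\cZ-24\eta\cG\le O(U+\Err)$. Therefore
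\[
R_K(\pi)\le O\bigl(L^2U+\Gamma+\sqrt{\Gamma\cM}\bigr)-\cM/2\le O(L^2U+\Gamma),
\]
where the last step uses $C\sqrt{\Gamma\cM}\le\cM/2+C^2\Gamma/2$. Finally, $U\le\sqrt{DTK}+D\sqrt{nK}$ and $\Gamma=L^2n|X|^2H^8$, with $|X|=|S|\ell$ and $H=4\bar T\ell^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cmin}]
The average cost function is positive, so we may take $\pi^\star$ to be optimal for it from every state \cite{BT91}. Then, for all $s\in S$,
\[
\cmin T^{\pi^\star}(s)\le\frac1K\sum_kJ_k^{\pi^\star}(s)\le\frac1K\sum_kJ_k^{\pi^f}(s)\le D.
\]
So $\pi^\star\in\Pi(T,\bar T)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Expected regret.}
The lower bounds concern expected regret, and a small change makes the upper bound hold in expectation too. Take $\delta=1/(2K)$, and let $t_{\max}$ be the bound of Lemma~\ref{lem:fallback} for $M=K$. Restart the fallback with fresh counts whenever it needs more than $t_{\max}$ steps in total. Nothing changes on the good event. There are $j$ or more restarts with probability at most $\delta^j$. So the complement of the good event contributes $O(\delta KH+\delta t_{\max})=O(\Gamma)$ to the expected cost.

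\section{Concentration inequalities}

\begin{lemma}
\label{lem:chernoff}
Fix a state-action pair and a successor with transition probability $p$. With probability at least $1-4e^{-L}$, the bounds in Eq.~\eqref{eq:conf} satisfy $P_t^-\le p\le P_t^+$ at all times.
\end{lemma}

\begin{proof}
The claim is trivial before the first sample. Let $\hat p_N$ be the frequency after $N\ge1$ samples. The Kullback--Leibler divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. So Chernoff's bound gives $\Pr[|\sqrt{\hat p_N}-\sqrt p|>\omega]\le2e^{-N\omega^2}$. For $\omega^2=(L+2\log N)/N$ this is $2e^{-L}/N^2$. Sum over $N$.
\end{proof}

\begin{lemma}
\label{lem:mart}
Let $\xi_1,\dots,\xi_K$ be adapted random variables, and let $\E_k$ denote expectation given the past. Each of the following holds with probability at least $1-e^{-L}$.

(a) If $|\xi_k|\le1/2$ for all $k$, then $\sum_k(\xi_k-\E_k\xi_k-\xi_k^2)\le L$.

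(b) If $|\xi_k|\le1$ for all $k$, then $\sum_k(\xi_k-\E_k\xi_k-\E_k\xi_k^2)\le L$.
\end{lemma}

\begin{proof}
We have $e^{t-t^2}\le1+t$ for $|t|\le1/2$, and $e^t\le1+t+t^2$ for $|t|\le1$. Together with $1+t\le e^t$, these show that in each case the exponentials of the partial sums form a supermartingale that starts at $1$. Apply Markov's inequality.
\end{proof}

\end{document}
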